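# Exactly constant false alarm rates when the reference cells contain unknown signals in white Gaussian noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A signal of fixed dimension must be detected in white Gaussian noise with unknown standard deviation $\sigma$. There are $m$ reference cells, up to $k$ of which contain arbitrary signals at unknown positions. We ask for a possibly randomized test whose false alarm probability *equals* a given $\gamma\le1/8$, whatever $\sigma$ and these signals. We prove that such a test can detect all sufficiently strong signals if and only if $k<m/2$. We find the order of the smallest detectable amplitude whenever $k/m$ is bounded by a constant below one half. If $k+\log(1/\gamma)$ tends to infinity and is $o(m)$, this amplitude is asymptotic to $\sigma\rho$, where
$$\int_{2\sqrt k}^{\rho}\sqrt{t^2-4k}\,dt=\log(1/\gamma).$$
For fixed $\gamma$ this gives $2\sigma\sqrt k$, and additional reference cells cannot lower it.

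Two further sharp results follow for fixed $\gamma$. If $k\to\infty$ and $k=o(m)$, the best confidence sets for $\log\sigma$ with exact coverage have resolution asymptotic to $\sqrt{k/(dm)}$ in dimension $d$. If instead the reference signals occur independently with probabilities at most a fixed $p\in(0,1)$, then holding the false alarm probability within $m^{-c}$ of $\gamma$ requires an amplitude asymptotic to $2\sigma\sqrt{c\log m/\log\log m}$, and this amplitude suffices.

**Keywords.** Constant false alarm rate, interfering targets, noise standard deviation, non-coherent detection, similar test, weighted polynomial.

## 1 Introduction

A receiver that does not know its noise level must learn it from data. In radar, the cell under test is compared with neighbouring reference cells. If these contain noise only, averaging their energies gives a Constant False Alarm Rate (CFAR) [7], and this detector is optimal in the usual homogeneous model [8].

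Reference cells often contain other targets. The standard remedies discard the largest energies [19] or use an order statistic [20], and the resulting detection loss has been computed [12]. These detectors keep the false alarm probability below its design value. They do not keep it constant, since it varies with the number and the strength of the interfering signals.

Pastor [17] proposed to dispense with signal-free cells. He showed that the noise standard deviation is characterized by truncated moments in a double limit, where both the sample size and the minimum signal amplitude grow. His detector assumes that the signals are less present than absent. He asked how far the asymptotic conditions can be relaxed, what happens above one half, and what the approach offers to CFAR design. The estimation side has since progressed [4, 5, 11, 18]. In particular, when a fixed fraction, below one half, of $m$ scalar observations may contain arbitrary signals, the optimal relative error for the noise variance has order $1/\log m$ [11]. Such results yield false alarm probabilities that converge slowly to the design value. They do not say whether the false alarm probability can be constant, or at what cost.

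In statistical language, we want a *similar* test when the null hypothesis is a union of subspaces. Similar tests without complete sufficient statistics are a classical subject [13]. For other singular null hypotheses, they are known to exist but to have poor power [1] or awkward critical regions [9]. In regular models with a fixed number of nuisance parameters, the optimal CFAR-constrained detector is studied in [6]. We know of no earlier existence theorem or detection limit for similar tests with contaminated reference cells. This paper provides both.

Section 2 states the main results. Theorem 2.1 holds for every sample size and needs no minimum amplitude for the interfering signals. It shows that "less present than absent" is exactly the condition under which a constant false alarm rate is compatible with detection. Theorem 2.2 gives the sharp detection limit when $k+\log(1/\gamma)$ is large but small compared with $m$.

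Section 3 treats exact confidence sets for the noise standard deviation, then approximate constancy in the model of [17]. Section 4 specializes the results to sinusoidal carriers, and section 5 lists what remains open. The proofs are in the appendix.

## 2 Exact tests in the presence of signals with unknown distributions

### 2.1 Notations and terminology

The dimension $d\ge1$ is fixed and $\nu=d/2$. We observe
$$U_i=\lambda_i+X_i,\qquad i=0,1,\dots,m,$$
where the $X_i$ are independent with law $\mathcal N(0,\sigma^2\mathbf I_d)$. The cell under test is $U_0$. For $0\le k\le m$, let $\mathcal L_k$ be the set of $\lambda=(\lambda_1,\dots,\lambda_m)$ with at most $k$ non-zero entries. Conditioning extends everything below to random signals that are independent of the noise. The reference cells, sorted by increasing norm, are $U_{[1]},\dots,U_{[m]}$.

A test is a measurable map $\mathcal T:(\mathbb R^d)^{m+1}\to[0,1]$, giving the probability of raising an alarm. Its expectation is written $\pi(\lambda_0,\lambda,\sigma)$. Throughout, $0<\gamma\le1/8$ and $\ell=\log(1/\gamma)$. The test is **$k$-exact** if
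$$\pi(0,\lambda,\sigma)=\gamma\quad\text{for all }\lambda\in\mathcal L_k,\ \sigma>0.\tag{1}$$

Since $\pi$ is analytic, imposing (1) only for interfering signals above some minimum amplitude defines the same class. By continuity, every unbiased test of level $\gamma$ for this model is $k$-exact.

Fix a detection probability $\beta\in[1/2,1)$. A test **detects at amplitude $\rho$** if $\pi(\lambda_0,\lambda,\sigma)\ge\beta$ whenever $\|\lambda_0\|\ge\rho\sigma$ and $\lambda\in\mathcal L_k$. Let $A(m,k,\gamma)\in[0,\infty]$ be the infimum of the amplitudes at which some $k$-exact test detects.

For $\kappa,x\ge0$, put
$$I_\kappa(x)=\int_0^x\sqrt{(t^2-4\kappa)_+}\,dt,$$
and let $\rho_*(\kappa,\ell)$ be the unique $x\ge2\sqrt\kappa$ such that $I_\kappa(x)=\ell$. This defines a continuous function on $[0,\infty)^2$, strictly increasing in each variable, with
$$\rho_*(0,\ell)=\sqrt{2\ell},\qquad\rho_*(\kappa,0)=2\sqrt\kappa .$$

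### 2.2 The theoretical results

**Theorem 2.1.** *Put $r=m-2k$.*

*(i) If $r\le0$, then $A(m,k,\gamma)=\infty$. More precisely, for every $k$-exact test and every $\rho$, the infimum of $\pi(\lambda_0,\lambda,\sigma)$ over $\|\lambda_0\|\ge\rho\sigma$ and $\lambda\in\mathcal L_k$ is at most $\gamma$.*

*(ii) If $r\ge1$, then $A(m,k,\gamma)<\infty$. There is a $k$-exact test that equals $1$ when*
$$\|U_0\|^2\ge T\sum_{i=1}^{m-k}\|U_{[i]}\|^2,\qquad T=(C_d^m/\gamma)^{2/(dr)},\tag{2}$$
*and is at most $2\gamma$ otherwise. Here $C_d$ depends on $d$ only.*

*(iii) If $k\le pm$ with $p<1/2$, then, up to factors depending only on $d$, $p$ and $\beta$,*
$$A(m,k,\gamma)^2\asymp k+r\left(\gamma^{-2/(dr)}-1\right).$$

The second term is the usual cost of cell averaging with $m-2k$ clean cells. Thus each possible interferer uses up *two* reference cells. The first term does not decrease with $m$. The next theorem identifies its constant.

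Let $\bar\pi(\rho)$ be the detection probability when $\lambda_0$ is uniform on the sphere of radius $\rho\sigma$ and no interferer is present. This is the average power of Wald [21], and the bounds below hold for every $\sigma$.

**Theorem 2.2.**

*(i) For every $m$, every $k$-exact test and $0\le x\le1$,*
$$\left|\bar\pi\!\left(2\sqrt{(k+1)x}\right)-\gamma\right|\le\left(xe^{1-x}\right)^{k+1}.\tag{3}$$

*(ii) Let $k+\ell\to\infty$, with $m$ arbitrary, and fix $\eta\in(0,1)$. Then $\bar\pi(\rho)-\gamma\to0$ uniformly over $k$-exact tests and over $\rho\le(1-\eta)\rho_*(k,\ell)$.*

*(iii) If $k+\ell\to\infty$ and $k+\ell=o(m)$, then*
$$A(m,k,\gamma)\sim\rho_*(k,\ell).$$

Both obstructions come from the equality in (1). If one only asks that $\pi(0,\lambda,\sigma)\le\gamma$, an order statistic detector works for every $k<m$.

When $d\ge2$, the tests that give our upper bounds on $A$ need no external randomization. They depend on $U_0$ through its norm. Under the null hypothesis, the angle of the first two coordinates of $U_0$ is therefore an independent uniform variable, and it can serve as the randomizer. The detection guarantees are unaffected, because they use only the region where $\mathcal T=1$.

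## 3 Application to the noise standard deviation and to signals with unknown probabilities of presence

### 3.1 Exact confidence sets

Here we observe only $U_1,\dots,U_m$. A possibly randomized confidence set is described by the probability $\mathcal C(u,\sigma')$ of retaining the value $\sigma'$ when the data are $u$. It is $k$-exact if it retains the true $\sigma$ with probability exactly $1-\gamma$ for all $\lambda\in\mathcal L_k$ and $\sigma>0$. It need not be an interval.

**Theorem 3.1.** *Fix $\gamma$ and $\eta\in(0,1)$. Let $k\to\infty$ with $k=o(m)$, and put $\delta=\sqrt{k/(dm)}$.*

*(i) When no signal is present, every $k$-exact confidence set retains $\sigma'$ with probability $1-\gamma+o(1)$, uniformly over $|\log(\sigma'/\sigma)|\le(1-\eta)\delta$.*

*(ii) Some $k$-exact confidence set retains $\sigma'$ with probability $o(1)$, uniformly over $\lambda\in\mathcal L_k$ and $|\log(\sigma'/\sigma)|\ge(1+\eta)\delta$.*

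For comparison, the median of the norms estimates $\sigma$, after normalization, with the smaller relative error $O(m^{-1/2}+k/m)$.

### 3.2 The case of independent occurrences: tests with a tolerance

As in [17], let the reference signals now be $\varepsilon_i\Lambda_i$ with $\varepsilon_i\in\{0,1\}$. The pairs $(\varepsilon_i,\Lambda_i)$ are independent of each other and of the noise. Their laws are arbitrary, subject to $P(\varepsilon_i=1)\le p$.

Let $A_p(m,\gamma,\Delta)$ be the smallest detectable amplitude in this model, among tests whose false alarm probability always lies in $[\gamma-\Delta,\gamma+\Delta]$.

**Theorem 3.2.** *Fix $p\in(0,1)$. Let $m\to\infty$, with $0<\Delta\le\gamma$ and $\log(1/\Delta)=O(\log m)$. Put*
$$\kappa=\frac{\log(1/\Delta)}{\log\log m}.$$
*If $\kappa+\ell\to\infty$, then $A_p(m,\gamma,\Delta)\sim\rho_*(\kappa,\ell)$.*

The law of theorem 2.2 therefore persists when a tolerance is allowed, with $\kappa$ acting as the number of interferers. The result covers probabilities of presence above one half, and its leading term does not depend on $p$. For fixed $\gamma$ and $c>0$,
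$$A_p(m,\gamma,m^{-c})^2\sim\frac{4c\log m}{\log\log m}.$$

## 4 Application to modulated sinusoidal carriers

Take $d=2$. A carrier with uniform phase is uniformly distributed on a circle, so its detection probability without interference is $\bar\pi$.

Suppose that its amplitude is $3\sigma$ and that $\gamma=0.05$. With $\sigma$ known, the envelope detector finds it with probability about $0.77$. By (3), every $9$-exact test finds it with probability below $0.051$. This holds however many reference cells there are, and although none of them actually contains a signal.

The cost is smaller at very low false alarm rates. With $\sigma$ known, the required amplitude is asymptotic to $\sqrt{2\ell}$ as $\ell\to\infty$. In the regime of theorem 2.2(iii), exact tests attain this value if and only if $k=o(\ell)$. The limiting loss $\rho_*^2/(2\ell)$ is as follows.

| $k/\ell$ | 0.01 | 0.1 | 1 | 10 |
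|---|---|---|---|---|
| Loss (dB) | 0.3 | 1.6 | 5.9 | 13.7 |

The asymptotically optimal test is an order statistic detector, supplemented by alarms of conditional probability at most $2\gamma$ below its threshold. Proposition C.2 gives an explicit finite-sample condition under which this supplement exists.

## 5 Perspectives and extensions

When $k$ is a fixed fraction of $m$ below one half, we have determined the order of $A$ but not its constant. When $k/m$ tends to one half from below, we have proved finiteness but not the order.

The supplementary alarms come from the Hahn–Banach theorem. A closed form would be useful, and we do not claim that the resulting tests are unbiased. Finally, it is natural to ask for the corresponding laws when the whole noise covariance matrix is unknown, since mismatched training data are known to disturb the false alarm rate there [2].

## Appendix

Subsection A reduces the construction of exact tests to an integral inequality. Subsection B shows that exactness makes the power function flat at small amplitudes. Subsection C proves the integral inequality for two classical detection regions. These results are combined in subsection D. Subsections E and F prove the theorems of section 3.

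The duality in subsection A parallels the link between bounded indistinguishability and polynomial approximation [3]. The reduction to univariate polynomials by averaging goes back to [16].

The letters $c,C$ denote positive constants that depend only on fixed parameters, and $Z$ is standard Gaussian in $\mathbb R^d$. We will use the scaling relations
$$I_{N\kappa}(\sqrt N x)=NI_\kappa(x),\qquad\rho_*(N\kappa,N\ell)=\sqrt N\rho_*(\kappa,\ell).$$

### A Preliminary results

**Lemma A.1.** *Let $\mu$ be a $\sigma$-finite measure, $\mathcal V$ a linear subspace of $L^1(\mu)$, and $R$ a measurable set such that*
$$\int_R|F|\,d\mu\le\gamma\int|F|\,d\mu\qquad(F\in\mathcal V).\tag{4}$$
*Then there is a function $\mathcal T$, equal to $1$ on $R$ and with values in $[0,2\gamma]$ elsewhere, such that $\int(\mathcal T-\gamma)F\,d\mu=0$ for all $F\in\mathcal V$.*

PROOF: By (4), $(1-\gamma)\int_R|F|\le\gamma\int_{R^c}|F|$. The linear form $F|_{R^c}\mapsto(1-\gamma)\int_RF$ is thus well defined on a subspace of $L^1(R^c)$, with norm at most $\gamma$. By the Hahn–Banach theorem it is represented by a function $h$ with $|h|\le\gamma$. Put $\mathcal T=\gamma-h$ on $R^c$. ∎

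We apply this to the energies $Y_i=\|U_i\|^2/2$. We allow the reference cells to have a dimension $d'$ different from $d$. On $(0,\infty)^{m+1}$, put
$$\mu(dy)=y_0^{\nu-1}\prod_{i=1}^my_i^{d'/2-1}\,dy,\qquad\Sigma(y)=\sum_{i=0}^my_i .$$
Let $\mathcal V_k$ be the span of the integrable functions of the form $f(\Sigma(y),(y_i)_{i\in S})$, where $f$ is a real Borel function, $S\subset\{1,\dots,m\}$ and $|S|\le k$.

Suppose that $\lambda_0=0$ and that $\lambda$ is supported on $S$. By the non-central chi-square formula, the density of $Y$ with respect to $\mu$ is proportional to
$$e^{-\Sigma(y)/\sigma^2}\prod_{i\in S}{}_0F_1\!\left(d'/2;\ \|\lambda_i\|^2y_i/(2\sigma^4)\right).$$
This belongs to $\mathcal V_k$. Consequently, *if $R$ satisfies (4) for $\mathcal V_k$, there is a $k$-exact test that equals $1$ when $Y\in R$ and is at most $2\gamma$ otherwise.*

The next inequality is a classical one for weighted polynomials [15]. We include its short proof.

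**Lemma A.2.** *Let $2\kappa$ be a non-negative integer, $Q$ a polynomial of degree at most $2\kappa$, and $x\ge2\sqrt\kappa$. If $|Q(u)|\le De^{(u^2-x^2)/2}$ on $[-2\sqrt\kappa,2\sqrt\kappa]$, then $|Q(x)|\le De^{-I_\kappa(x)}$.*

PROOF: The case $\kappa=0$ is immediate. Otherwise, put $u=\sqrt\kappa(w+1/w)$ and consider the entire function
$$G(w)=w^{2\kappa}Q(u)e^{-\kappa(1+w^2)}.$$
On $|w|=1$ we have $|G(w)|=|Q(u)|e^{-u^2/2}\le De^{-x^2/2}$. Write $x=2\sqrt\kappa\cosh\theta$ with $\theta\ge0$. Then
$$|G(e^{-\theta})|=|Q(x)|e^{-x^2/2}e^{\kappa(\sinh2\theta-2\theta)},$$
and $\kappa(\sinh2\theta-2\theta)=I_\kappa(x)$. The maximum principle concludes. ∎

### B The case of small amplitudes

For a test $\mathcal T$, let $g(\tau_0,\dots,\tau_m)$ be its expectation when the $U_i$ are independent with laws $\mathcal N(0,\tau_i\mathbf I_d)$. This function is real analytic on $(0,\infty)^{m+1}$.

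**Lemma B.1.** *If $\mathcal T$ is $k$-exact, then $g=\gamma$ whenever at most $k$ of $\tau_1,\dots,\tau_m$ differ from $\tau_0$. Moreover,*
$$g(\tau,1,\dots,1)=\gamma+O(|\tau-1|^{k+1})\qquad(\tau\to1).$$

PROOF: Fix $\tau_0$ and a set $S$ of $k$ reference indices, and put $\tau_i=\tau_0$ outside $S$. Gaussian interfering signals show that $g=\gamma$ when $\tau_i>\tau_0$ for all $i\in S$. Analyticity removes this restriction.

A partial derivative of order between $1$ and $k$ in $\tau_1,\dots,\tau_m$ involves at most $k$ variables. It therefore vanishes at $(\tau,\dots,\tau)$. Taylor's formula about this point, with $\tau_0=\tau$ held fixed, gives the second claim. ∎

Now let $\psi:\mathbb R^d\to[0,1]$ be any radial function. Let $\varphi$ be the standard normal density and $H_n$ the monic Hermite polynomials orthogonal for $\varphi$. Define
$$f(\tau)=E\psi(\sqrt\tau Z),\qquad h(x)=E\psi(x,Z_2,\dots,Z_d),\qquad B(z)=\int h(x)\varphi(x-z)\,dx .$$
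Thus $B(\|\lambda_0\|)=E\psi(\lambda_0+Z)$. Put
$$c_j=E[(h(Z_1)-\gamma)H_{2j}(Z_1)]\big/\sqrt{(2j)!},$$
so that $|c_j|\le1$. Since $h$ is even, the Hermite generating function gives
$$B(z)=\gamma+\sum_{j\ge0}c_j\frac{z^{2j}}{\sqrt{(2j)!}}.$$

For $s\ge0$ we have $f(1+s)=EB(\sqrt s\|Z\|)$. Also
$$\frac{E\|Z\|^{2j}}{\sqrt{(2j)!}}=\prod_{i=1}^j\frac{d+2i-2}{\sqrt{2i(2i-1)}}\in[2^{-j},d^j].$$
Hence, first for $0\le s<1/d$ and then by analyticity for $|s|<1/d$,
$$f(1+s)=\gamma+\sum_{j\ge0}f_js^j,\qquad2^{-j}|c_j|\le|f_j|\le d^j|c_j|.\tag{5}$$

**Proposition B.2.** *Let $K=k+1$ and $\zeta=(\sum_{j\le k}c_j^2)^{1/2}$. For $0\le x\le1$,*
$$|B(2\sqrt{Kx})-\gamma|\le(xe^{1-x})^K+2e^{2K}\zeta.\tag{6}$$
*For all $\rho,t\ge0$,*
$$B(\rho)\le2e^{-t^2/2}+CK^2(\gamma+3^k\zeta)\,e^{I_k(\rho+t)}.\tag{7}$$

PROOF: Let $Q(z)=\sum_{j\le k}c_jz^{2j}/\sqrt{(2j)!}$. For complex $z$,
$$|Q(z)|\le\zeta e^{|z|^2/2},\qquad|B(z)-\gamma|\le\int|\varphi(x-z)|\,dx=e^{(\operatorname{Im}z)^2/2}.$$
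The entire function $(B-\gamma-Q)e^{z^2/4}$ has a zero of order at least $2K$ at the origin. On $|z|^2=4K$ it is bounded by $e^K(1+\zeta e^{2K})$. By Schwarz's lemma, at $z=2\sqrt{Kx}$,
$$|B-\gamma-Q|\le(xe^{1-x})^K(1+\zeta e^{2K}).$$
This proves (6).

For (7), put $W=\sum_{n\le k}H_n^2/n!$. This even polynomial has degree $2k$ and Gaussian mean $K$. Gaussian hypercontractivity, in the form $\|H_n\|_4\le3^{n/2}\|H_n\|_2$, gives $\|W\|_2\le K3^k$. Therefore
$$\int hW\varphi\le K(\gamma+3^k\zeta).\tag{8}$$

We claim that
$$W(x)\varphi(x)\ge cK^{-1}e^{-I_k(|x|)}.\tag{9}$$
Let $n\ge1$ and $x\ge2\sqrt n$. The function $a(u)=(x+\sqrt{x^2-4u})/2$ decreases on $[0,n]$ and satisfies $a(u)=x-u/a(u)$. The recurrence $H_{j+1}=xH_j-jH_{j-1}$ then gives, by induction, $H_{j+1}(x)/H_j(x)\ge a(j)$ for $j<n$. Since $n!\le en(n/e)^n$,
$$\log\frac{H_n(x)^2}{n!}\ge\int_0^n\log\frac{a(u)^2}{u}\,du-\log(en)=\frac{x^2}2-I_n(x)-\log(en).$$
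To check the equality, note that the integral and $x^2/2-I_n(x)$ both vanish at $n=0$ and have derivative $2\operatorname{arccosh}(x/(2\sqrt n))$ in $n$. For $n=0$ we simply have $H_0^2=e^{x^2/2-I_0(x)}$.

Given $x\ge0$, choose $n=\min(k,\lfloor x^2/4\rfloor)$. If $n<k$, then $I_n(x)\le x^2-4n\le4$. In either case (9) follows.

By (8) and (9), the integral of $h$ over $[\rho-t,\rho+t]$ is at most the last term of (7). The rest of the line contributes at most $2e^{-t^2/2}$ to $B(\rho)$. ∎

**Corollary B.3.** *Suppose that $N\to\infty$, $k/N\to\kappa_0$, $\ell/N\to\ell_0$ and $N^{-1}\log\zeta\to-\infty$, where $\zeta=0$ is allowed. If $0<a<\rho_*(\kappa_0,\ell_0)$, then $B(\rho)-\gamma\to0$ uniformly over $\rho\le a\sqrt N$.*

PROOF: If $\ell_0=0$, then $a^2<4\kappa_0$ and (6) applies. If $\ell_0>0$, then $\gamma\to0$. Choose $\eta>0$ with $I_{\kappa_0}(a+\eta)<\ell_0$ and use (7) with $t=\eta\sqrt N$. ∎

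### C The case of large amplitudes

The sorted reference energies are written $y_{[1]}\le\dots\le y_{[m]}$. Both proofs below move energy between the cell under test and the reference cells while keeping $\Sigma(y)$ fixed.

**Proposition C.1.** *Let $d'=d$, $r=m-2k\ge1$, $T\ge4$ and $R=\{y_0\ge T\sum_{i\le m-k}y_{[i]}\}$. There is a constant $C_d\ge4^\nu$ such that*
$$\int_R|F|\,d\mu\le C_d^m\,T^{-\nu r}\int|F|\,d\mu\qquad(F\in\mathcal V_k).$$

PROOF: The set $R$ is the union of at most $2^m$ sets $R_H=\{y_0\ge T\sum_{i\in H}y_i\}$ with $|H|=m-k$. It is enough to treat one of them.

Fix $z=y_0+\sum_{i\in H}y_i$ and the reference energies outside $H$. Put $w_i=y_i/z$ for $i\in H$, and $|w|=\sum w_i$. On this slice, $F$ is a sum of functions that each depend on at most $k$ of the $w_i$. The measure induced by $\mu$ is proportional to
$$(1-|w|)^{\nu-1}\omega^{\otimes H}(dw),\qquad\omega(dw)=\nu w^{\nu-1}dw.$$
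The first factor lies between two positive constants on $\{|w|\le1/2\}$, and $R_H\subset\{|w|\le1/T\}$. So it suffices to compare the integrals of $|F|$ over these two sets with respect to $\omega^{\otimes H}$.

Let $w_i'$, $i\in H$, be independent with law $\omega$ restricted to $(0,1/(4m))$ and normalized. Möbius inversion gives
$$F(w)=\sum_{J'\subset H}\ \sum_{J\subset J'}(-1)^{|J'\setminus J|}F(w_J,w'_{H\setminus J}).$$
The inner sum vanishes when $|J'|>k$, because every summand of $F$ then ignores some index of $J'$. At most $3^m$ terms remain, and each has $j=|H\setminus J|\ge r$. For $|w|\le1/T$, all the arguments lie in $\{|w|\le1/2\}$.

Take absolute values, average over $w'$ and integrate over $|w|\le1/T$. The unused variables $w_{H\setminus J}$ give a Dirichlet integral, equal to $\Gamma(\nu+1)^jT^{-\nu j}/\Gamma(\nu j+1)$. Each term is therefore at most
$$\frac{\Gamma(\nu+1)^j(4m)^{\nu j}}{\Gamma(\nu j+1)}\,T^{-\nu j}\int_{|w|\le1/2}|F|\,d\omega^{\otimes H}.$$
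Since $(4m)^{\nu j}\le e^{4m}\Gamma(\nu j+1)$, the prefactor is at most $C^mT^{-\nu r}$. Integration over the slices concludes. ∎

**Proposition C.2.** *Let $d'=2$ and let $1\le M<n\le m$ be integers. Suppose that $s=M(n-M)/m\ge2k$, and put $R=\{y_0>(M+1)y_{[n]}\}$. Then*
$$\int_R|F|\,d\mu\le(M+1)^\nu e^{-I_k(\sqrt{2s})}\int|F|\,d\mu\qquad(F\in\mathcal V_k).$$

PROOF: Put $D=(M+1)^\nu\int|F|\,d\mu$. For $J\subset\{1,\dots,m\}$ with $|J|=j\le M$, define $y'=\Psi_Jy$ by
$$y_0'=\Big(1-\frac j{M+1}\Big)y_0,\qquad y_i'=y_i+\frac{y_0}{M+1}\mathbf 1_{\{i\in J\}}.$$
This injective linear map preserves $\Sigma$. Since $d'=2$, it multiplies $\mu$-measures by $(1-j/(M+1))^\nu\ge(M+1)^{-\nu}$.

Put
$$L_j(y')=\{i\ge1:\ y_i'<y_0'/(M+1-j)\}.$$
This set depends on $J$ only through $j$. If $y'\in\Psi_JR$, then $|L_j(y')|\ge n-M$ and $J\cap L_j(y')=\emptyset$. For a fixed $y'$, a uniformly chosen $J$ of size $j$ thus satisfies $y'\in\Psi_JR$ with probability at most $(1-(n-M)/m)^j$. A change of variables gives, for such a random $J$,
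$$E\int_R|F(\Psi_Jy)|\,\mu(dy)\le D\Big(1-\frac{n-M}m\Big)^j.\tag{10}$$

Now draw $M$ distinct indices uniformly, and form $J$ by keeping each independently with probability $t\in[0,1]$. Put
$$q(t)=E\int_R\operatorname{sgn}F(y)\,F(\Psi_Jy)\,\mu(dy).$$
A summand $f(\Sigma,y_S)$ of $F$, evaluated at $\Psi_Jy$, depends on $J$ only through $J\cap S$. Hence $q$ is a polynomial of degree at most $k$. Clearly $q(0)=\int_R|F|\,d\mu$. Averaging (10) over the binomial variable $|J|$ yields
$$|q(t)|\le D\Big(1-t\,\frac{n-M}m\Big)^M\le De^{-st}\qquad(0\le t\le1).$$
Apply lemma A.2 to $Q(u)=q(1-u^2/(2s))$, with $\kappa=k$ and $x=\sqrt{2s}$. ∎

**Corollary C.3.** *Suppose that $N\to\infty$, $N=o(m)$, $k/N\to\kappa_0$ and $\ell/N\to\ell_0$. Let $a>\rho_*(\kappa_0,\ell_0)$. Eventually there is a $k$-exact test that equals $1$ when $\|U_0\|>\Theta$, where $\Theta$ is a function of the reference cells and*
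$$P(\Theta\le a\sigma\sqrt N)\to1$$
*uniformly over $\sigma$ and $\lambda\in\mathcal L_k$.*

PROOF: If $d\ge2$, keep two coordinates of each reference cell. If $d=1$, group the reference cells in pairs. This gives at least $\lfloor m/2\rfloor$ two-dimensional cells, at most $k$ of which contain a signal. We call their number $m$ again.

Choose $a'\in(\rho_*(\kappa_0,\ell_0),a)$, then $\eta\in(0,1)$ with $a'^2|\log(1-\eta)|<a^2\eta$. Take
$$n=\lfloor\eta m\rfloor,\qquad M=\lceil a'^2N/(2\eta)\rceil=o(m).$$
Then $2s/N\to a'^2>4\kappa_0$. The factor in proposition C.2 is $\exp(-N(I_{\kappa_0}(a')+o(1)))$, which is eventually below $\gamma$. Lemma A.1 provides the test, with $\Theta^2=2(M+1)Y_{[n]}$.

Finally, $Y_{[n]}/\sigma^2$ is at most the $n$-th smallest of $m-k$ independent standard exponential variables. This bound tends to $|\log(1-\eta)|$ in probability. ∎

### D Combining small and large amplitudes

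**Proof of theorem 2.2.** For (i) and (ii), we may rescale the test and take $\sigma=1$. Given a $k$-exact test, put
$$\psi(u)=E\,\mathcal T(Ou,X_1,\dots,X_m),\tag{11}$$
where $O$ is uniform on the orthogonal group and the $X_i$ are standard Gaussian. Then $B=\bar\pi$ and $f(\tau)=g(\tau,1,\dots,1)$. Lemma B.1 and (5) give $c_0=\dots=c_k=0$, that is, $\zeta=0$. Statement (i) is now (6).

Put $N=k+\ell$. It suffices to prove (ii) and (iii) along subsequences on which $(k,\ell)/N$ converges. Corollary B.3 gives (ii), and hence the lower bound in (iii). Corollary C.3 gives the upper bound, because $\|U_0\|\ge\|\lambda_0\|-\|X_0\|$ and $\|X_0\|/\sigma=O_P(1)$. ∎

**Proof of theorem 2.1.** *Statement (i).* Let $b$ be the infimum of the detection probability of a $k$-exact test at amplitudes at least $\rho$. Take $\sigma=1$ and $\tau>1$. Put independent $\mathcal N(0,(\tau-1)\mathbf I_d)$ signals in the cells $0,\dots,k$. Then
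$$b\,P\big((\tau-1)\|Z\|^2\ge\rho^2\big)\le g(\underbrace{\tau,\dots,\tau}_{k+1},\underbrace{1,\dots,1}_{m-k}).\tag{12}$$
If $m-k\le k$, the right-hand side equals $\gamma$ by lemma B.1. Letting $\tau\to\infty$ gives $b\le\gamma$.

*Statement (ii).* Proposition C.1 and lemma A.1 provide the test. The sum in (2) is at most the sum over any $m-k$ signal-free cells, so its mean is at most $dm\sigma^2$. By Markov's inequality,
$$A(m,k,\gamma)^2\le CmT.\tag{13}$$

*Upper bound in (iii).* Here $r\ge(1-2p)m$, so (13) gives $A^2\le Cre^{\ell/(\nu r)}$. This suffices when $\ell\ge r$.

If $\ell<r$, use only $m'=\min(m,3k+\lceil\ell\rceil)$ reference cells. Then $m'-2k\ge\ell$ and $k\le\max(p,1/3)\,m'$. Thus (13) gives $A^2\le Cm'\le C(k+\ell)$. This suffices, since $\ell\le\nu r(e^{\ell/(\nu r)}-1)$.

*Lower bound in (iii).* Suppose that a $k$-exact test detects at amplitude $\rho$. As $\beta-\gamma\ge3/8$, inequality (3) gives $\rho^2\ge c(k+1)$.

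Let $\Phi$ be the standard normal distribution function. The Neyman–Pearson lemma, with $\sigma$ and the direction of $\lambda_0$ known, gives $\rho\ge\Phi^{-1}(1-\gamma)\ge c\sqrt\ell$. These two bounds settle the case $\ell<3r$.

Let $\ell\ge3r$. The density of $\mathcal N(0,\mathbf I_d)$ is at most $\tau^\nu$ times that of $\mathcal N(0,\tau\mathbf I_d)$. Apply this to $r$ of the last $m-k$ cells in (12). Only $k$ variances then differ from $\tau$, so lemma B.1 bounds the right-hand side by $\tau^{\nu r}\gamma$.

Choose $\tau$ with $\tau^{\nu r}=e^{-r}/(2\gamma)$. Then $\tau\ge e^{1/\nu}$ and $\tau-1\ge ce^{\ell/(\nu r)}$. Since $b\ge1/2$, we obtain
$$P\big(\|Z\|^2\ge\rho^2/(\tau-1)\big)\le e^{-r}.$$
Therefore $\rho^2\ge cr(\tau-1)\ge cre^{\ell/(\nu r)}$. ∎

### E Proof of theorem 3.1

**Statement (i).** By scaling, take $\sigma'=1$. Let $g(\tau_1,\dots,\tau_m)$ be the probability of rejecting this value when the cells are centred Gaussian with variances $\tau_i$. As in lemma B.1, $g=\gamma$ when at most $k$ variances differ from $1$. Hence
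$$G(z)=g(e^z,\dots,e^z)-\gamma$$
has a zero of order at least $k+1$ at the origin.

The function $G$ is holomorphic for $|\operatorname{Im}z|<\pi/2$. Integrating the modulus of the complex Gaussian density gives $|G(z)|\le(\cos\operatorname{Im}z)^{-\nu m}$. Put $z=u/\sqrt{\nu m}$. On the circle $|u|^2=2(k+1)$,
$$|G(z)e^{u^2/4}|\le e^{(k+1)/2+O(k^2/m)}.$$
For real $u$ with $x=u^2/(2k+2)\le1$, Schwarz's lemma yields
$$|G(z)|\le(xe^{1-x})^{(k+1)/2}e^{o(k)}.$$
At $z=2\log\sigma$ we have $x=dm(\log\sigma)^2/(k+1)\le(1-\eta)^2$, so this bound tends to zero.

**Statement (ii).** Fix $\eta'>0$ with $(1+\eta')^3\le1+\eta$, and let $P=\mathcal N(0,\mathbf I_d)$. Truncate $\|u\|^2$ at a high level and standardize it. This gives a non-decreasing function $b$ of $\|u\|$, with $|b|\le L$ for a constant $L$, such that
$$Eb(Z)=0,\qquad Eb(Z)^2=1,\qquad E[b(Z)(\|Z\|^2-d)]\ge\frac{\sqrt{2d}}{1+\eta'}.$$
Define
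$$S=m^{-1/2}\sum_ib(u_i),\qquad V=m^{-1}\sum_ib(u_i)^2,\qquad x=(1+\eta')\sqrt{2k},$$
and $R_\pm=\{\pm S\ge x\max(1,V)\}$. Let $\mathcal V\subset L^1(P^{\otimes m})$ be spanned by the integrable functions of at most $k$ cells, and take $F\in\mathcal V$.

For $0\le v\le2x$, let $\mathcal K_v$ be the Markov kernel that replaces each cell independently, with probability $t=Lv/\sqrt m$, by a draw from $(1-b/L)P$. Then
$$q(v)=\int_{R_+}\operatorname{sgn}F\cdot\mathcal K_vF\,dP^{\otimes m}$$
is a polynomial of degree at most $k$, and $q(0)=\int_{R_+}|F|\,dP^{\otimes m}$.

Put $\theta=t/(L(1-t))$. Since $(1-t)(1+\theta b)+t(1-b/L)=1$, the kernel maps the law $((1+\theta b)P)^{\otimes m}$ to $P^{\otimes m}$. Therefore
$$|q(v)|\le\|F\|_1\,\sup_{R_+}\prod_i(1+\theta b(u_i))^{-1}.$$
Suppose that $|v-x|\le\sqrt{2k}$. Then $v'=\theta\sqrt m=v(1+o(1))$ eventually lies in $[0,2x]$, and $m\theta^3=o(k)$. On $R_+$, uniformly,
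$$\sum_i\log(1+\theta b(u_i))\ge v'S-\tfrac12v'^2V-o(k)\ge vx-\tfrac12v^2-o(k).$$
Lemma A.2, with $Q(u)=q(x-u)$ and $\kappa=k/2$, gives
$$q(0)\le e^{-I_{k/2}(x)+o(k)}\|F\|_1\le e^{-ck}\|F\|_1.$$

The same argument applies to $R_-$, with $-b$ in place of $b$. So $R_+\cup R_-$ eventually satisfies (4). When $\sigma=1$ and $\lambda\in\mathcal L_k$, the density of the data with respect to $P^{\otimes m}$ lies in $\mathcal V$. With $\mathcal T$ given by lemma A.1, the confidence set $\mathcal C(u,\sigma')=1-\mathcal T(u/\sigma')$ is thus $k$-exact.

It remains to show that $U/\sigma'\in R_+\cup R_-$ with probability tending to one when $s=\log(\sigma/\sigma')$ satisfies $|s|\ge(1+\eta)\delta$. The function $\chi(s)=Eb(e^sZ)$ is non-decreasing, with $\chi(0)=0$ and $\chi'(0)\ge\sqrt{2d}/(1+\eta')$. Uniformly in the parameters,
$$S=\sqrt m\,\chi(s)+O_P(1)+O(k/\sqrt m).$$
Along a sequence with $s\to0$, we have $V\to1$ in probability and $|S|\ge(1+\eta'+o_P(1))x$. Along a sequence with $|s|$ bounded below, $|S|$ has order $\sqrt m$, whereas $x\max(1,V)=O(\sqrt k)$. Every sequence has a subsequence of one of these two types. ∎

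### F Proof of theorem 3.2

We need two facts about the noise level. Both rest on known Fourier methods, developed in [4, 5, 11] and, for compound Poisson perturbations, in [10]. We prove the versions required here.

**Lemma F.1.** *Under the assumptions of theorem 3.2, there are $\delta=c/\log m$ and laws $G_\tau$, $1-\delta\le\tau\le1$, such that, for large $m$, $G_\tau(\{0\})\ge1-p$ and*
$$\|G_\tau*\mathcal N(0,\tau\mathbf I_d)-G_1*\mathcal N(0,\mathbf I_d)\|_1\le\Delta/m.$$

PROOF: Choose a real even Schwartz function $w$ whose Fourier transform equals $-\|t\|^2/2$ on the unit ball. Put
$$w_\Omega(x)=\Omega^{d+2}w(\Omega x),\qquad\delta=p/(\Omega^2\|w\|_1).$$
Let $G_\tau$ be compound Poisson with jump intensity $\delta|w_\Omega|+(1-\tau)w_\Omega\ge0$. This intensity has mass $p$, so $G_\tau(\{0\})\ge e^{-p}\ge1-p$. It is even, and its second moment stays bounded as $\Omega\to\infty$.

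The two convolutions have the same characteristic function on $\|t\|\le\Omega$. For $\delta\le1/2$, Plancherel's identity bounds their $L^2$ distance by $Ce^{-\Omega^2/8}$. Splitting at a radius $a$ bounds their $L^1$ distance by $C(a^{d/2}e^{-\Omega^2/8}+a^{-2})$. A suitable $a$ makes this at most $Ce^{-c\Omega^2}$. Take for $\Omega^2$ a large constant multiple of $\log m$. ∎

**Lemma F.2.** *There is an estimate $\hat\sigma>0$, based on the reference cells, such that $|\sigma^2/\hat\sigma^2-1|\le C/\log m$ with probability at least $1-Ce^{-c\sqrt m}$, uniformly over the model of section 3.2.*

PROOF: Let $V_i$ be the first coordinate of $U_i$, and put $q=1-p$. Choose $0<c_1<c_2$ with $P(|Z_1|\le c_1)\le q/4$ and $P(|Z_1|\le c_2)\ge3/4$. Then
$$P(|V_i|\le c_1\sigma)\le q/4,\qquad P(|V_i|\le c_2\sigma)\ge3q/4.$$
Let $\tilde\sigma$ be the empirical $q/2$-quantile of the $|V_i|$ over the first half of the cells. By Hoeffding's inequality, $\tilde\sigma\in[c_1\sigma,c_2\sigma]$ with probability at least $1-Ce^{-cm}$. Condition on such a first half.

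Put $L=\lceil2/q\rceil$ and $t=c_1\sqrt{\log m}/(2L\tilde\sigma)$. For $1\le j\le L$, let $\hat\phi_j$ be the average of $\cos(jtV_i)$ over the second half. Its mean is $g_je^{-\sigma^2j^2t^2/2}$, where $g_j\le1$ is the average of $E\cos(jt\varepsilon_i\Lambda_{i,1})$. The exponential factor is at least $m^{-1/8}$.

Positivity of the Fejér kernel gives
$$\sum_{j=1}^L\Big(1-\frac j{L+1}\Big)\cos jx\ge-\frac12,$$
and the sum equals $L/2$ at $x=0$. Hence $\max_jg_j\ge q-1/L\ge q/2$.

By Hoeffding's inequality, with the required probability every $\hat\phi_j$ is within $(q/4)m^{-1/8}$ of its mean. Then $\hat\phi_je^{\sigma^2j^2t^2/2}$ is at most $2$ for all $j$, and at least $q/4$ for some $j$. So
$$\hat\sigma^2=\min_{j:\,\hat\phi_j>0}\frac{-2\log\hat\phi_j}{j^2t^2}$$
is within $C/t^2\le C\sigma^2/\log m$ of $\sigma^2$. Set $\hat\sigma=1$ if this expression is undefined or not positive. ∎

We now prove the theorem. Put $N=\kappa+\ell$ and pass to a subsequence on which $(\kappa,\ell)/N\to(\kappa_0,\ell_0)$.

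**Lower bound.** If $\kappa_0=0$, the Neyman–Pearson lemma at level $2\gamma$ gives $A_p\ge(1+o(1))\sqrt{2\ell}$, as required.

Suppose that $\kappa_0>0$, and take a test with tolerance $\Delta$. Define $\psi$ as in (11), but with reference cells drawn independently from $G_1*\mathcal N(0,\mathbf I_d)$. Then $B(\rho)$ is an average of detection probabilities at amplitude $\rho$. By lemma F.1,
$$|f(\tau)-\gamma|\le2\Delta\qquad(1-\delta\le\tau\le1).$$

Put $D=\lceil\kappa\rceil$, and recall that $\Delta=(\log m)^{-\kappa}$. By (5), on $[-\delta,0]$ the polynomial $\sum_{j\le D}f_js^j$ is bounded by
$$2\Delta+(d\delta)^D\le C^\kappa\delta^\kappa.$$
A polynomial of degree $D\ge1$ that is bounded by $1$ on $[-1,0]$ has coefficients at most $C^D$ in modulus, as its Chebyshev expansion shows. Hence $|f_j|\le C^\kappa\delta^{\kappa-j}$ for $j\le D$.

Fix $\eta\in(0,1)$ and take $k=\lfloor(1-\eta)\kappa\rfloor$. By (5), $\zeta\le C^\kappa\delta^{\eta\kappa}$. Since $\delta\to0$ and $\kappa_0>0$, we have $N^{-1}\log\zeta\to-\infty$. Corollary B.3 gives
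$$\liminf A_p/\sqrt N\ge\rho_*((1-\eta)\kappa_0,\ell_0).$$
Let $\eta\to0$.

**Upper bound.** We use a test that is insensitive to the noise level to high order, in the spirit of [14]. Fix $\eta>0$ and $a>\rho_*(\kappa_0+\eta,\ell_0)$, and put $k=\lceil\kappa+\eta N\rceil$. Apply corollary C.3 with $\lceil N\rceil^2$ auxiliary reference cells, and integrate them out as in (11). The resulting $\psi$ tends to $1$ uniformly on $\|u\|>a\sqrt N$. By lemma B.1 and (5),
$$|f(\tau)-\gamma|\le2(d|\tau-1|)^{k+1}\qquad\text{for }|\tau-1|\le1/(2d).$$

Consider the test $\psi(U_0/\hat\sigma)$, with $\hat\sigma$ from lemma F.2. As $\hat\sigma$ is independent of $U_0$, its false alarm probability is $Ef(\sigma^2/\hat\sigma^2)$. This differs from $\gamma$ by at most
$$2(C/\log m)^{k+1}+Ce^{-c\sqrt m}\le\Delta\,C^N(\log m)^{-\eta N}+Ce^{-c\sqrt m}=o(\Delta).$$
Since $\hat\sigma/\sigma\to1$ in probability, its detection probability tends to one uniformly over $\|\lambda_0\|\ge(1+\eta)a\sigma\sqrt N$. Let $a$ decrease to $\rho_*(\kappa_0+\eta,\ell_0)$, then let $\eta\to0$. ∎

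## References

[1] D. W. K. Andrews, 2012. Similar-on-the-boundary tests for moment inequalities exist, but have poor power. Cowles Foundation Discussion Paper 1815R.

[2] O. Besson, 2020. Impact of covariance mismatched training samples on constant false alarm rate detectors. arXiv:2012.01182.

[3] A. Bogdanov, Y. Ishai, E. Viola, C. Williamson, 2016. Bounded indistinguishability and the complexity of recovering secrets. Proceedings of CRYPTO 2016.

[4] T. T. Cai, J. Jin, 2010. Optimal rates of convergence for estimating the null density and proportion of nonnull effects in large-scale multiple testing. Annals of Statistics, 38, 100–145.

[5] L. Comminges, O. Collier, M. Ndaoud, A. B. Tsybakov, 2021. Adaptive robust estimation in sparse vector model. Annals of Statistics, 49, 1347–1377.

[6] T. Diskin, Y. Beer, U. Okun, A. Wiesel, 2022. CFARnet: deep learning for target detection with constant false alarm rate. arXiv:2208.02474.

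[7] H. M. Finn, R. S. Johnson, 1968. Adaptive detection mode with threshold control as a function of spatially sampled clutter-level estimates. RCA Review, 29, 414–464.

[8] P. P. Gandhi, S. A. Kassam, 1994. Optimality of the cell averaging CFAR detector. IEEE Transactions on Information Theory, 40, 1226–1228.

[9] K. J. van Garderen, N. van Giersbergen, 2021. A nearly similar powerful test for mediation. arXiv:2012.11342.

[10] J. Jacod, M. Reiß, 2014. A remark on the rates of convergence for integrated volatility estimation in the presence of jumps. Annals of Statistics, 42, 1131–1144.

[11] S. Kotekal, C. Gao, 2024. Optimal estimation of the null distribution in large-scale inference. arXiv:2401.06350.

[12] N. Levanon, 1988. Detection loss due to interfering targets in ordered statistics CFAR. IEEE Transactions on Aerospace and Electronic Systems, 24, 678–681.

[13] Yu. V. Linnik, 1968. Statistical Problems with Nuisance Parameters. American Mathematical Society.

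[14] L. Mackey, V. Syrgkanis, I. Zadik, 2018. Orthogonal machine learning: power and limitations. Proceedings of ICML 2018.

[15] H. N. Mhaskar, E. B. Saff, 1985. Where does the sup norm of a weighted polynomial live? Constructive Approximation, 1, 71–91.

[16] M. Minsky, S. Papert, 1969. Perceptrons. MIT Press.

[17] D. Pastor, 2006. A limit theorem for processing signals that have unknown probability distributions and unknown probabilities of presence in white Gaussian noise. Research Report RR-2006007-SC, ENST Bretagne, hal-02316489.

[18] D. Pastor, F.-X. Socheleau, 2012. Robust estimation of noise standard deviation in presence of signals with unknown distributions and occurrences. IEEE Transactions on Signal Processing, 60, 1545–1555.

[19] J. T. Rickard, G. M. Dillard, 1977. Adaptive detection algorithms for multiple-target situations. IEEE Transactions on Aerospace and Electronic Systems, 13, 338–343.

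[20] H. Rohling, 1983. Radar CFAR thresholding in clutter and multiple target situations. IEEE Transactions on Aerospace and Electronic Systems, 19, 608–621.

[21] A. Wald, 1943. Tests of statistical hypotheses concerning several parameters when the number of observations is large. Transactions of the American Mathematical Society, 54, 426–482.
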